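# Projection Maximization at Zero Principal Angle: Greedy Selection of Complex Exponentials under Log-Concave Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a function on the real line, we ask for $K$ complex exponentials whose span captures as much of its weighted energy as possible. Instances include the choice of test points for variance bounds in one-parameter exponential families, the fitting of damped sinusoids, and scalar $H^2$ model reduction. The ground set contains arbitrarily close pairs, so guarantees based on principal angles or restricted eigenvalues give nothing. Suppose that the weight is a log-concave density, or is uniform on consecutive samples. We prove that forward regression and orthogonal matching pursuit then attain an absolute constant fraction of the optimum in $K$ steps, and a fraction $1-\epsilon$ of it in $O(K/\epsilon)$ steps. Each step must maximize its criterion, to within a fixed factor, over all admissible complex exponents. Nothing is assumed about the target or about the separation of the optimal exponents. If the search is confined to real exponents, both algorithms can be worse than the best real choice by a factor exponential in $K$, even for the Gaussian weight.

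## I. Introduction

Let $\mu$ be a finite measure on $\mathbb R$, and let $\eta$ be a target in the complex Hilbert space $L^2(\mu)$. Write $z=s+iy$ and $M(s)=\int e^{2sx}\,d\mu(x)$. The ground set consists of the unit vectors
$$
e_z(x)=e^{zx}/\sqrt{M(s)},\qquad z\in\Omega=\{z\in\mathbb C: M(\operatorname{Re}z)<\infty\}.
$$
We call $z$ a *test point*. For finite $E\subset\Omega$, let $\mathcal P_E$ be the orthogonal projection onto $\operatorname{span}\{e_z:z\in E\}$. We study the problem
$$
\begin{array}{l}\text{maximize } F(E)=\|\mathcal P_E\eta\|^2\\ \text{subject to } E\subset\Omega,\ |E|\le K,\end{array}\tag{1}
$$
and denote its supremum by $\mathrm{OPT}_K$. This is the projection maximization problem of Wang, Zhang, Chong, Pezeshki and Scharf [1], with a uniform matroid and a continuous ground set.

### A. Motivating Examples

1) *Quadratic covariance bounds.* Let $dP_\theta/dP_0=e^{\theta X}/\mathbb E_0e^{\theta X}$, and let $\mu$ be the law of $X$ under $P_0$. Suppose that $\hat g$ is unbiased for $g(\theta)$ on the natural parameter space and has finite variance at the interior point $0$. With $\eta=\mathbb E_0[\hat g-g(0)\mid X]$, every $E$ gives
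$$\operatorname{Var}_0\hat g\ge F(E).$$
The bound does not depend on $\hat g$, because $\mathbb E_0[\eta e^{zX}]$ is the analytic continuation of $(g(\theta)-g(0))\,\mathbb E_0e^{\theta X}$. When $E$ consists of $0$ and $K$ real points, $F(E)$ is a $K$-point Barankin bound [2]. Choosing the score functions in such bounds is the first application proposed in [1].

2) *Modal analysis.* If $\mu$ is counting measure on $\{0,\dots,N-1\}$, then (1) is the least-squares fit of $K$ damped or growing sinusoids to $N$ samples [3].

3) *Model reduction.* Let $d\mu=e^{-x}dx$ on $[0,\infty)$, and let $e^{-x/2}\eta(x)$ be an impulse response. Then (1) asks for its best $H^2$ approximation by a stable system of order $K$ with complex coefficients [4].

We analyze two algorithms. Both start from $T_0=\emptyset$ and have an accuracy parameter $\alpha\in(0,1]$. At step $t$, each adds a point whose criterion is at least $\alpha$ times the supremum of that criterion over $\Omega$.

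> **Algorithm 1 (forward regression).** The criterion is $F(T_t\cup\{z\})-F(T_t)$.
>
> **Algorithm 2 (orthogonal matching pursuit).** The criterion is $|\langle r_t,e_z\rangle|^2$, where $r_t=\eta-\mathcal P_{T_t}\eta$.

Each step is a search over one complex variable. We count steps and do not address the cost of this search.

### B. Main Contributions

The analysis in [1] explains the success of these algorithms by near-orthogonality of the ground set. That explanation is unavailable in all three examples, since $e_z$ depends continuously on $z$. We show that log-concavity and complex analyticity can take its place.

The main result is an inequality. For a log-concave density or a window of consecutive samples, any $m$ exponentials capture at most $Cm$ times the energy captured by the best single complex exponential, where $C$ is an absolute constant (Theorem 1). Both algorithms therefore have an approximation ratio that is independent of $K$, the target and the weight (Theorem 2).

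We do not compute the general constant. For the Gaussian weight it is at most $4$, and we also determine $\mathrm{OPT}_K$ up to absolute factors (Theorem 3). For the exponential weight, forward regression closes its gap to $\mathrm{OPT}_K$ geometrically (Theorem 4). Theorem 5 shows that a search over real test points has no constant-factor guarantee.

## II. Cluster Constant and Related Work

For $\xi\in L^2(\mu)$, put $S(\xi)=\sup_{z\in\Omega}|\langle\xi,e_z\rangle|^2$. The ***cluster constant*** of $\mu$ is the least $\Gamma\in[1,\infty]$ such that
$$
\|\mathcal P_E\xi\|^2\le\Gamma\,|E|\,S(\xi)\qquad\text{for all }\xi\text{ and all finite }E\subset\Omega.\tag{2}
$$
The same definition applied to an orthonormal ground set gives $\Gamma=1$.

### A. Related Work

The bounds in [1] depend on elemental curvatures, which are controlled there by the principal angle of the ground set. The bound of Das and Kempe [5] depends on a submodularity ratio, which is controlled by a sparse eigenvalue. Later work on matroids also assumes a positive submodularity ratio [6], [7]. In (1), the principal angle and the sparse eigenvalues of order at least two have infimum zero. So does the submodularity ratio, in the worst case over targets.

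The classical greedy rates [8], [9] need no incoherence, but they depend on the $\ell_1$ norm of a representation of the comparison vector. The coefficients of an optimal exponential sum can be arbitrarily large. Results for continuous dictionaries often assume separated exponents [10]. Chen, Kane, Price and Song [11] avoid separation for undamped sinusoids, but their algorithm does not return a sum of $K$ exponentials. For the exponential weight, forward regression is the adaptive Fourier decomposition of Qian and Wang [12]. We know of no earlier constant-factor comparison with $\mathrm{OPT}_K$ for these greedy algorithms. For Barankin bounds, Farih [13] recently reported finding no theory of test-point placement and no greedy guarantee.

The closest earlier result is Pekarskii's Bernstein-type inequality for rational functions [14]. By duality it gives $\Gamma<\infty$ for the exponential and geometric weights. Theorem 1(d) below is therefore not new apart from its explicit constant, and its proof follows ideas of Dyn'kin [15].

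Our general proof uses three known tools: the twisted $\bar\partial$ estimate of Ohsawa and Takegoshi [16], interpolation with singular weights as in [17], and the vortex equation of Taubes [18]. The vortex equation replaces the separation and density hypotheses of interpolation theory.

### B. Geometric Interpretation of the Cluster Constant

A cluster of nearby test points spans directions that are almost orthogonal to every member of the cluster. Inequality (2) says that such a direction is always detected by some other test point, which may be far from the cluster. By the Hahn–Banach theorem, (2) is equivalent to the following statement: every $m$-term sum of norm one lies in $\sqrt{\Gamma m}$ times the closed absolutely convex hull of the ground set, however large its own coefficients are.

**Theorem 1.** *There is an absolute constant $C_0$ such that the following hold.*

- (a) *If $\mu$ has a log-concave density on $\mathbb R$, then $\Gamma\le C_0$.*
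- (b) *If $\mu$ is counting measure on $\{0,\dots,N-1\}$, then $\Gamma\le3C_0$.*
- (c) *If $\mu$ is Gaussian or Poisson, then $\Gamma\le4$.*
- (d) *If $\mu$ is exponential or geometric, then $\Gamma\le8e$.*

The proof occupies Appendices A–D.

Unimodality cannot replace log-concavity in (a). Take the weight $\mathbf 1_{[-1,1]}+\Lambda^2\mathbf 1_{[-1/\Lambda,1/\Lambda]}$ and $\xi(x)=x$. This $\xi$ is a limit of two-term sums, and $\|\xi\|^2\ge2/3$. The spike contributes $O(\Lambda^{-1/2})$ to $\langle\xi,e_z\rangle$. The flat part contributes $O(\min\{e^{|s|}\Lambda^{-1/2},|s|^{-1/2}\})$. Hence $S(\xi)\to0$ and $\Gamma\to\infty$ as $\Lambda\to\infty$.

## III. Results for Complex Test Points

### A. General Scenario

**Theorem 2.** *If $\Gamma<\infty$, then for both algorithms, every $\eta$ and all $K,t\ge1$,*
$$
F(T_t)\ge\left(1-\min\left\{\Big(\frac K{K+t}\Big)^{\alpha/\Gamma},\ \frac{4\Gamma K}{4\Gamma K+\alpha t}\right\}\right)\mathrm{OPT}_K .
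$$
*In particular, $F(T_K)\ge(1-2^{-\alpha/\Gamma})\,\mathrm{OPT}_K$, and $t\ge4\Gamma K/(\alpha\epsilon)$ steps give $F(T_t)\ge(1-\epsilon)\mathrm{OPT}_K$.*

*Proof.* Given (2), the recursions are the standard ones [5], [8]. Adding $z$ increases $F$ by at least $|\langle r_t,e_z\rangle|^2$, so each algorithm gains at least $\alpha S(r_t)$ at step $t$. Fix $E$ with $|E|\le K$ and $F(E)>0$, and put $\delta_t=\max\{0,1-F(T_t)/F(E)\}$.

First,
$$F(E)-F(T_t)\le\|\mathcal P_{E\cup T_t}r_t\|^2\le\Gamma(K+t)S(r_t).$$
Thus $\delta_{t+1}\le\big(1-\frac{\alpha}{\Gamma(K+t)}\big)\delta_t$, which gives $\delta_t\le(K/(K+t))^{\alpha/\Gamma}$.

Second, the triangle inequality gives $\|\mathcal P_Er_t\|\ge\sqrt{F(E)}-\sqrt{F(T_t)}$. By (2), $\Gamma KS(r_t)\ge F(E)\delta_t^2/4$. Thus $\delta_{t+1}\le\delta_t-\alpha\delta_t^2/(4\Gamma K)$, and $1/\delta_t\ge1+\alpha t/(4\Gamma K)$. Taking the supremum over $E$ completes the proof. ∎

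**Corollary 1.** *In Example 1, suppose that $X$ has a log-concave density under $P_0$. Let $\mathrm{BB}_K$ be the supremum of all Barankin bounds with $K$ real test points. After $K+1$ steps, either algorithm gives a valid variance bound of at least $(1-2^{-\alpha/C_0})\mathrm{BB}_K$. After $\lceil4C_0(K+1)/(\alpha\epsilon)\rceil$ steps, it gives at least $(1-\epsilon)\mathrm{BB}_K$.*

This follows from $\mathrm{BB}_K\le\mathrm{OPT}_{K+1}$. Convolution preserves log-concavity, so the same constants hold for any number of independent samples. The Bhattacharyya bound of order $K$ is a limit of $K$-point bounds, so it is at most $\mathrm{BB}_K$ and is covered as well.

### B. Gaussian Scenario

For an orthonormal ground set, the optimum is the sum of the $K$ largest one-point values [1]. For the Gaussian weight this remains true up to absolute factors, provided that each unit cell of the plane is counted once.

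**Theorem 3.** *Let $\mu$ be standard Gaussian. Let $b_1\ge b_2\ge\cdots$ be the maxima of $|\langle\eta,e_z\rangle|^2$ over the closed squares of the integer grid in $\mathbb C$. For an absolute constant $c>0$,*
$$
c\,(b_1+\dots+b_K)\le\mathrm{OPT}_K\le43\,(b_1+\dots+b_K).
$$
*The lower bound is achieved by taking one maximizer from each of the $K$ best squares.*

The proof is in Appendix C.

### C. Exponential Scenario

**Theorem 4.** *Let $\mu$ be exponential or geometric. For every $\eta$ and all $K,t\ge1$, forward regression satisfies*
$$
F(T_t)\ge\Big(1-\exp\big(-\tfrac{\alpha t}{8eK}\big)\Big)\mathrm{OPT}_K .
$$

The proof is in Appendix D. In Example 3, after $\lceil22\alpha^{-1}K\ln(1/\epsilon)\rceil$ steps, the squared $H^2$ error exceeds the best error of order $K$ by at most $\epsilon\|\eta\|^2$. For a real target, adding the conjugate poles gives a real model of at most twice the order.

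## IV. Results for Real Test Points

The classical Barankin bound uses real test points, and the benchmark in Corollary 1 is real. The search must nevertheless leave the real axis.

**Theorem 5.** *Let $\mu$ be standard Gaussian, $K\ge4$, $t\ge1$ and $\alpha\in(0,1]$. Restrict both algorithms, including the suprema in their selection rules, to real $z$. There is a real target $\eta\neq0$ with mean zero such that every run of either algorithm satisfies*
$$
F(T_t)\le\frac{10t}{\alpha}\,e^{-K/4}\sup_{E\subset\mathbb R,\ |E|\le K}F(E).
$$

The proof is in Appendix E. The main part of the target is a sinusoid that $K$ clustered real points capture but that every single real point almost misses. Thus the real search can need exponentially many steps to reach a constant fraction of the real optimum, while the complex search needs only $K$.

## V. Conclusions

For log-concave densities on the line and for windows of consecutive samples, greedy selection of complex exponentials has a constant approximation ratio, although the principal angle is zero. This gives a guarantee for selecting the score functions of variance bounds in the corresponding one-parameter exponential families. We have not determined the best constants, and we have not treated vector parameters, curved families or non-uniform matroids.

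## Appendix A: An Interpolation Lemma

All upper bounds on projections use one observation. If $\xi'$ has the same inner products as $\xi$ with $e_z$ for all $z\in E$, then $\|\mathcal P_E\xi\|\le\|\xi'\|$. We therefore construct interpolants of small norm.

Integrals over planar sets are with respect to area, and $\Delta=4\partial\bar\partial$.

**Lemma 1.** *Let $\phi,\tau,\kappa$ be smooth real functions on $\mathbb C$ with $\tau,\kappa>0$ and*
$$
\tau\Delta\phi-\Delta\tau\ge2\tau\kappa.\tag{3}
$$
*Put $\nu=\tau\kappa/(\tau^2\kappa+|\nabla\tau|^2)$. For every entire $f$ and every set $E$ of $m$ points, there is an entire $h$ with $h=f$ on $E$ and*
$$
\int|h|^2\nu e^{-\phi}\le19\,\sup_\rho\int\rho^2|f|^2\tau^{-1}e^{-\phi}.\tag{4}
$$
*The supremum is over compactly supported Lipschitz functions $\rho$ with*
$$
0\le\rho\le1,\qquad\int\big(|\nabla\rho|^2+\kappa\rho^2\big)\le4\pi m.\tag{5}
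$$

*Proof.* We may assume that the supremum is finite.

*Step 1: a cutoff adapted to $E$.* Let $D$ be an open disc containing $E$, and let $B$ be the Blaschke product of $D$ with simple zeros on $E$. Consider
$$\Delta w=\kappa(|B|^2e^w-1)\ \text{ in }D,\qquad w=0\ \text{ on }\partial D.$$
Zero is a subsolution. The solution of $\Delta w=-\kappa$ with zero boundary values is a nonnegative supersolution. The method of sub- and supersolutions [19, §9.3] and elliptic regularity give a solution that is smooth on $\overline D$.

Put $u=\log|B|^2+w$ and $\rho=1-e^u$. Then
$$
\Delta u=4\pi\sum_{\zeta\in E}\delta_\zeta-\kappa\rho,\qquad u=0\text{ on }\partial D.\tag{6}
$$
At a positive maximum of $u$ we would have $\Delta u>0$, so $u\le0$. Hence $0\le\rho\le1$. The function $\rho$ is smooth on $\overline D$, equals $1$ on $E$ and vanishes on $\partial D$. Testing (6) against $1-e^{2u}$ gives
$$2\int_D|\nabla\rho|^2+\int_D\kappa\rho(1-e^{2u})=4\pi m.$$
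Since $1-e^{2u}\ge\rho$, the extension of $\rho$ by zero satisfies (5).

*Step 2: the $\bar\partial$ estimate.* Let $\Phi$ be smooth and real on $D\setminus E$, and let $\gamma\in C_c^\infty(D\setminus E)$. Direct differentiation gives
$$
\partial\bar\partial(|\gamma|^2e^\Phi)=2\operatorname{Re}\partial\big(e^\Phi\bar\gamma\,\bar\partial\gamma\big)+e^\Phi\big(|\partial\gamma+\gamma\,\partial\Phi|^2-|\bar\partial\gamma|^2+|\gamma|^2\partial\bar\partial\Phi\big).
$$
Multiply by $4\tau$, integrate by parts and drop the first square. This yields
$$
\int(\tau\Delta\Phi-\Delta\tau)|\gamma|^2e^\Phi\le4\int\big(\tau|\bar\partial\gamma|^2+|\nabla\tau|\,|\gamma|\,|\bar\partial\gamma|\big)e^\Phi.\tag{7}
$$

Choose $\Phi=\phi+u-\rho$, so that $\Phi\le\phi$. Off $E$ we have
$$\Delta(u-\rho)=e^u|\nabla u|^2-\kappa(1-e^{2u}).$$
By (3), $\tau\Delta\Phi-\Delta\tau\ge\tau\kappa+\Theta$, where $\Theta=\tau e^u|\nabla u|^2$. Also,
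$$4|\nabla\tau||\gamma||\bar\partial\gamma|\le\tau\kappa|\gamma|^2+\frac{4|\nabla\tau|^2}{\tau\kappa}|\bar\partial\gamma|^2.$$
Thus (7) implies
$$
\int\Theta|\gamma|^2e^\Phi\le4\int\nu^{-1}|\bar\partial\gamma|^2e^\Phi.\tag{8}
$$

Suppose that $|G|^2\le\Theta Q$, where $Q\ge0$ and $\int Qe^{-\Phi}<\infty$. By (8) and Cauchy–Schwarz, the functional $\bar\partial\gamma\mapsto-\int G\gamma$ has norm at most $2(\int Qe^{-\Phi})^{1/2}$ on a subspace of $L^2(\nu^{-1}e^\Phi)$. The Riesz representation theorem gives a distributional solution $v$ on $D\setminus E$ of
$$
\bar\partial v=G,\qquad\int|v|^2\nu e^{-\Phi}\le4\int Qe^{-\Phi}.\tag{9}
$$

*Step 3: the interpolant.* Take $G=f\,\bar\partial(\rho^2)$ and $Q=|f|^2\rho^2e^u/\tau$, so that $|G|^2=\Theta Q$. Put $I=\int_D\rho^2|f|^2\tau^{-1}e^{-\phi}$. The right side of (9) is at most $4eI$.

The function $h=\rho^2f-v$ is holomorphic on $D\setminus E$ and square integrable near $E$, so it extends holomorphically to $D$. It follows that $v$ is continuous. Near $\zeta\in E$, the weight $e^{-\Phi}$ is comparable to $|z-\zeta|^{-2}$, so (9) forces $v(\zeta)=0$. Hence $h=f$ on $E$.

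Since $\nu\le1/\tau$ and $\Phi\le\phi$,
$$\int_D|h|^2\nu e^{-\phi}\le(1+2\sqrt e)^2I\le19I.$$
Let $D$ increase to $\mathbb C$. The weight $\nu e^{-\phi}$ is positive and continuous, so Montel's theorem and Fatou's lemma give an entire interpolant satisfying (4). ∎

## Appendix B: Proof of Theorem 1(a) and 1(b)

Here $c$ and $C$ denote positive absolute constants. Rescaling $\mu$ does not change $\Gamma$. Write its density as $p=e^{-2V}$ with $V$ convex, and put
$$f(z)=\int\bar\xi(x)\,e^{zx}p(x)\,dx,\qquad\text{so that }|f(z)|^2\le S(\xi)M(s).$$
In Steps 1–4 we assume that $p$ is supported on a compact interval $[a,b]$ on which $V$ is Lipschitz. Then $\Omega=\mathbb C$ and $f$ is entire.

*Step 1: a polygon with separated slopes.* Starting at $a$, draw successive chords of $V$ whose largest height above $V$ is exactly $1$. The last chord ends at $b$ and may have smaller height. There are finitely many chords because $V$ is Lipschitz. Let chord $\ell$ have slope $s_\ell$ and lie over an interval $I_\ell$ of length $L_\ell$.

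The line of an adjacent chord shares an endpoint with chord $\ell$ and lies below $V$ on $I_\ell$. If chord $\ell$ has height $1$, it follows that
$$
|s_{\ell\pm1}-s_\ell|\ge1/L_\ell\tag{10}
$$
whenever the neighbor exists. If (10) fails for the last chord, delete that chord and prolong the previous one to $b$. This lowers the polygon by less than $1$. We obtain a convex piecewise linear $\tilde V$ with $|\tilde V-V|\le1$, all of whose $n$ pieces satisfy (10).

Define
$$
\phi_0(s)=2\max_{a\le x\le b}\big(sx-\tilde V(x)\big),\qquad d(s)=\min_\ell\big(|s-s_\ell|+1/L_\ell\big).
$$
Then $\phi_0(s)=\lambda(s)+\sum_\ell L_\ell|s-s_\ell|$ for an affine function $\lambda$.

The maximum defining $\phi_0(s)$ is attained at a vertex. Move a distance $r$ from that vertex, starting along piece $\ell$. By (10), $sx-\tilde V(x)$ drops by at least
$$|s-s_\ell|\,r+(r-L_\ell)_+/L_\ell\ge d(s)r-1.$$
Integrating in both directions gives
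$$
M(s)\le Ce^{\phi_0(s)}/d(s).\tag{11}
$$

*Step 2: the weights.* Fix a smooth convex $\psi_0$ with $\psi_0(r)=|r|$ for $|r|\ge\frac12$ and $\psi_0''\ge2$ on $[-\frac14,\frac14]$. For small $\varepsilon\in(0,\frac12]$, put $\psi=(1-\varepsilon)\psi_0+\varepsilon\sqrt{1+r^2}$ and $\psi_\ell(s)=\psi(L_\ell(s-s_\ell))$. Define
$$
\phi=\lambda+\sum_\ell\psi_\ell,\qquad\kappa=\frac{\phi''}4,\qquad\tau_\ell=\frac{2+\psi_\ell}{L_\ell},\qquad\tau=\Big(\sum_\ell\tau_\ell^{-q}\Big)^{-1/q},
$$
where $q\ge1$ satisfies $n^{1/q}\le2$. We regard these as functions of $z$ that depend only on $s$. They are smooth, $\kappa>0$, and
$$d/2\le\tau\le3d,\qquad|\tau'|\le\sum_\ell(\tau/\tau_\ell)^{q+1}\le1.$$

For each $\ell$ we have $\tau_\ell''\le\phi''/L_\ell\le\frac12\phi''\tau_\ell$. As a function of $(\tau_1,\dots,\tau_n)$, $\tau$ is concave, increasing and homogeneous of degree one. Therefore
$$\tau''\le\sum_\ell\frac{\partial\tau}{\partial\tau_\ell}\tau_\ell''\le\tfrac12\phi''\tau,$$
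which is (3).

By (10), the intervals $|s-s_\ell|<1/(2L_\ell)$ are disjoint. Hence $0\le\phi-\phi_0\le\frac12+n\varepsilon$. The part of $\kappa$ that comes from $\psi_0$ vanishes outside these intervals. On the $\ell$th interval it is at most $CL_\ell^2$, while $\tau\le C/L_\ell$. The remaining part of $\kappa$ is $\varepsilon$ times a fixed positive function that decays like $|s|^{-3}$, and $d$ grows linearly. Choosing $\varepsilon$ small enough for the given polygon, we obtain
$$
0\le\phi-\phi_0\le1,\qquad\tau^2\kappa\le C,\qquad\nu\ge c\,\tau\kappa.\tag{12}
$$

*Step 3: a Hardy inequality.* Let $R_\ell$ be the interval of points whose nearest slope is $s_\ell$, and let $J_\ell=\{|s-s_\ell|\le1/(4L_\ell)\}\subset R_\ell$. By (10) and the choice of $\psi_0$,
$$
d(s)\ge\tfrac13\big(|s-s_\ell|+1/L_\ell\big)\ \text{ on }R_\ell,\qquad\kappa\ge L_\ell^2/4\ \text{ on }J_\ell.\tag{13}
$$
For a compactly supported Lipschitz $\rho$ on $\mathbb R$, apply the classical Hardy inequality to $\rho-\rho(s_\ell)$ on each side of $s_\ell$. This gives
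$$\int_{R_\ell}\frac{\rho^2}{d^2}\le C\int_{R_\ell}\rho'^2+CL_\ell\,\rho(s_\ell)^2.$$
Averaging over $J_\ell$ gives $L_\ell\rho(s_\ell)^2\le C\int_{J_\ell}(\rho'^2+L_\ell^2\rho^2)$. Sum over $\ell$, and apply the result on every horizontal line in $\mathbb C$. For $\rho$ as in (5), we obtain
$$
\int\rho^2/d^2\le C\int\big(|\nabla\rho|^2+\kappa\rho^2\big)\le Cm.\tag{14}
$$

*Step 4: return to $L^2(\mu)$.* By (11) and (12), $|f|^2\tau^{-1}e^{-\phi}\le CS(\xi)/d^2$. For $|E|=m$, Lemma 1 and (14) give an entire $h$ that equals $f$ on $E$ and satisfies
$$\int|h|^2\tau\kappa e^{-\phi}\le CmS(\xi).$$

In particular, $h$ is square integrable on every vertical strip of finite width. By the mean value inequality, its $L^2$ norms on vertical lines are locally bounded in $s$. The Paley–Wiener theorem for strips [20] then provides a single function $H$ such that $h(s+iy)=\int e^{(s+iy)x}H(x)\,dx$ in the $L^2(dy)$ sense for every $s$. By Plancherel's theorem,
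$$
\int|h|^2\tau\kappa e^{-\phi}=2\pi\int|H(x)|^2W(x)\,dx,\qquad W(x)=\int e^{2sx-\phi(s)}\tau(s)\kappa(s)\,ds.
$$

We have $\phi(s)=2bs+O(1)$ as $s\to\infty$ and $\phi(s)=2as+O(1)$ as $s\to-\infty$, while $\tau\kappa$ decays only polynomially. So $W=\infty$ outside $[a,b]$, and $H$ vanishes there.

Now let $x\in I_\ell$ and $s\in J_\ell$. The maximum defining $\phi_0(s)$ is attained in $I_\ell$, and $sx-\tilde V(x)$ varies by at most $\frac14$ on $I_\ell$. Hence $e^{2sx-\phi(s)}\ge c/p(x)$. By (13), $\int_{J_\ell}\tau\kappa\,ds\ge c$. Thus $W\ge c/p$ on $[a,b]$.

The vector $\xi'=\bar H/p$ therefore satisfies $\|\xi'\|^2\le CmS(\xi)$. It has the same inner products as $\xi$ with $e_z$ for $z\in E$. This proves (2) in the compactly supported case.

*Step 5: general support.* Both sides of (2) are continuous in $\xi$, so we may assume that $\xi$ is supported in a compact interval $[a_0,b_0]$ in the interior of the support of $p$. Exhaust that interior by compact intervals $[a_k,b_k]$, each containing the previous one in its interior. On each of them $V$ is Lipschitz. Put
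$$M_k(s)=\int_{a_k}^{b_k}e^{2sx}p(x)\,dx,\qquad A(s)=\sup_y|f(s+iy)|^2.$$
For $r\in\operatorname{span}\{e_z:z\in E\}$, the case already proved gives
$$|\langle\xi,r\rangle|^2\le Cm\,\|r\|^2\,\sup_s\frac{A(s)}{M_k(s)}.$$
The continuous functions $A/M_k$ decrease to $A/M$, which we read as zero where $M=\infty$. For $k\ge1$ they are bounded by $A/M_1$, which vanishes at $\pm\infty$. By compactness, their suprema decrease to $\sup A/M=S(\xi)$. This proves (a). ∎

*Proof of (b).* Let $\xi\in\mathbb C^N$, and let $r(x)$ be a sum of $m$ exponentials. We apply (a) to Lebesgue measure on $[-\frac12,N-\frac12]$. For odd $k$, put
$$
\xi_k=\sqrt k\sum_j\xi(j)\mathbf 1_{\{|x-j|\le1/(2k)\}},\qquad r_k(x)=r(x)\,\frac{\sin\pi kx}{\sqrt k\,\sin\pi x}.
$$
Then $r_k$ is a sum of at most $mk$ exponentials. By Cauchy–Schwarz and the monotonicity of $\cosh$ on $[0,\infty)$,
$$k\Big|\int_{-1/(2k)}^{1/(2k)}e^{zx}dx\Big|^2\le\frac1k\int_{-1/2}^{1/2}e^{2sx}dx.$$
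It follows that $S(\xi_k)\le S(\xi)/k$, where each side is computed in its own space. Part (a) now gives $|\langle\xi_k,r_k\rangle|^2\le C_0mS(\xi)\|r_k\|^2$.

As $k\to\infty$, Fejér's theorem gives $\|r_k\|^2\to\sum_j|r(j)|^2$. Moreover,
$$\langle\xi_k,r_k\rangle\to c_1\sum_j\xi(j)\overline{r(j)},\qquad c_1=\int_{-1/2}^{1/2}\frac{\sin\pi x}{\pi x}dx\ge\frac2\pi.$$
Hence $\Gamma\le\pi^2C_0/4\le3C_0$. ∎

## Appendix C: Proofs of Theorem 1(c) and Theorem 3

An affine change of variable reduces any Gaussian to the standard one. The map $\xi\mapsto f(z)=\int\bar\xi\,e^{zx-z^2/2}d\mu$ is a conjugate-linear isometry onto the Fock space of entire functions [21]. In this space,
$$\|f\|^2=\frac1\pi\int|f|^2e^{-|z|^2},\qquad|\langle\xi,e_z\rangle|^2=|f(z)|^2e^{-|z|^2},\qquad|\langle e_z,e_w\rangle|=e^{-|z-w|^2/2}.$$

For the Poisson law with mean $\lambda$, the Gram kernel of the exponentials is a constant multiple of the Fock kernel $e^{w\overline{w'}}$, where $w=\sqrt\lambda\,e^z$. The two ground sets are thus unitarily equivalent up to scalar factors, except for the point $w=0$. Omitting one point does not affect $S$, so it suffices to treat the Fock space.

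*Proof of Theorem 1(c).* Take $u$ and $\rho$ from (6) with $\kappa=2$. Testing (6) against $\rho$ gives $\int e^u|\nabla u|^2\le4\pi m$. The outward normal derivative of $u$ on $\partial D$ is nonnegative, so integrating (6) gives $\int\rho\le2\pi m$.

Use (7) with $\tau=1$ and $\Phi=|z|^2+u$. Since $\Delta\Phi\ge2$, inequality (8) holds with $\Theta=2$ and $\nu=1$. Apply (9) with $G=f\bar\partial\rho$ and $Q=|G|^2/2$. This gives
$$
\int_D|v|^2e^{-|z|^2-u}\le\tfrac12S(\xi)\int_De^u|\nabla u|^2\le2\pi mS(\xi).
$$
As in Appendix A, $h=\rho f-v$ is holomorphic and equals $f$ on $E$. Since $\rho+e^u=1$, Cauchy–Schwarz gives $|h|^2\le\rho|f|^2+e^{-u}|v|^2$. Therefore
$$\frac1\pi\int_D|h|^2e^{-|z|^2}\le4mS(\xi).$$
Letting $D$ increase to $\mathbb C$ completes the proof. ∎

*Proof of Theorem 3.* Apply Lemma 1 with $\phi=|z|^2$, $\tau=1$ and $\kappa=2$. For $m\le K$, every admissible $\rho$ has $\rho^2\le1$ and $\int\rho^2\le2\pi K\le7K$. Consequently,
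$$\mathrm{OPT}_K\le\frac{19}\pi\sum_{j\le7K}b_j\le43\sum_{j\le K}b_j.$$

For the lower bound, let $z_1,\dots,z_K$ be maximizers in the $K$ best squares. One point is taken from each square, so the absolute row sums of their Gram matrix are at most an absolute constant $C$. The norm of that matrix is then at most $C$. Hence $\sum_{j\le K}b_j\le C\,F(\{z_1,\dots,z_K\})$. ∎

## Appendix D: Proofs of Theorem 1(d) and Theorem 4

For the density $e^{-x}$, the Gram kernel is $1/(1-z-\overline{z'})$. The substitution $w=z/(1-z)$ turns it into the Szegő kernel $1/(1-w\overline{w'})$, up to scalar factors. For geometric weights $q^j$, the substitution $w=\sqrt q\,e^z$ does the same and omits only $w=0$. We may therefore work in the Hardy space $H^2$ of the unit disc, where $S(f)=\sup(1-|w|^2)|f(w)|^2$.

*Proof of Theorem 1(d).* Let $B$ be the Blaschke product of degree $m$ with zero set $E$, and let $\rho=1-|B|^2$. The smooth function $\bar B(2-|B|^2)$ equals $1/B$ on the circle, and its $\bar\partial$ derivative is $2\rho\overline{B'}$. By duality and Stokes' theorem,
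$$
\|\mathcal P_Ef\|=\operatorname{dist}(f,BH^2)=\sup_g\Big|\frac1{2\pi i}\oint\frac{fg}B\,dw\Big|=\sup_g\frac2\pi\Big|\int fg\rho\overline{B'}\Big|,
$$
where $g$ ranges over polynomials of $H^2$ norm one.

The function $U=|g|^2e^{|B|^2}$ satisfies $\Delta U\ge4|g|^2|B'|^2$. Green's formula gives $\int(1-|w|^2)\Delta U\le2\oint U\,|dw|=4\pi e$. This is Uchiyama's argument, and it yields
$$\int|g|^2|B'|^2(1-|w|^2)\le\pi e.$$

The function $\sigma=\sqrt{1-|w|^2}$ satisfies $-\Delta\sigma/\sigma\ge(1-|w|^2)^{-2}$. The resulting Hardy inequality gives
$$\int\frac{|f|^2\rho^2}{1-|w|^2}\le S(f)\int|\nabla\rho|^2=4S(f)\int|B|^2|B'|^2=2\pi mS(f).$$
The last equality holds because $B$ covers the disc $m$ times. By Cauchy–Schwarz,
$$\|\mathcal P_Ef\|^2\le\frac4{\pi^2}\cdot\pi e\cdot2\pi mS(f)=8e\,mS(f).\qquad∎$$

*Proof of Theorem 4.* Let $B$ be the Blaschke product with zero set $T_t$. The residual equals $Bf_1$ for some $f_1\in H^2$. Multiplication by $B$ is an isometry and does not change zeros outside $T_t$. Hence
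$$F(T_t\cup E)-F(T_t)=\|\mathcal P_{E\setminus T_t}f_1\|^2\qquad\text{for every finite }E.$$
Taking $E$ to be a single point shows that the next step gains at least $\alpha S(f_1)$. Taking $|E|\le K$ and using Theorem 1(d) shows that $\mathrm{OPT}_K-F(T_t)\le8eK\,S(f_1)$. While it is positive, the gap is therefore multiplied by at most $1-\alpha/(8eK)$ at each step. ∎

## Appendix E: Proof of Theorem 5

We first show that if $|T|\le t$ and $\operatorname{dist}(w,T)\ge\delta$, then
$$
\|\mathcal P_Te_w\|^2\le t^2/\delta^2.\tag{15}
$$
Translations of the plane act unitarily on the Fock space [21], so we may take $w=0$. The polynomial $h(z)=\prod_{\zeta\in T}(1-z/\zeta)$ vanishes on $T$ and has $h(0)=1$. Its $j$th coefficient is at most $(t/\delta)^j/j!$ in modulus, so $\|h\|^2\le e^{t^2/\delta^2}$. Thus $1-\|\mathcal P_Te_0\|^2\ge e^{-t^2/\delta^2}$, which implies (15).

Put $a^2=K/4$, $\varepsilon^2=5e^{-K/4}/\alpha$ and $\eta_0=2\sin ax=-i(e_{ia}-e_{-ia})$. For large $R$, take the real, odd target
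$$\eta=\eta_0+\varepsilon\sum_{j=1}^t\big(e_{jR}-e_{-jR}\big).$$
Its norm is bounded in $R$. For every real $z$, we have $|\langle\eta_0,e_z\rangle|^2\le4e^{-K/4}$.

*The real optimum.* As $K$ real points coalesce at $0$, their span tends to the space of polynomials of degree less than $K$. The squared moduli of the normalized Hermite coefficients of $e^{\pm iax}$ form a Poisson distribution with mean $K/4$. By Chebyshev's inequality, the squared distance from $\eta_0$ to that space is at most $16/(9K)$. Its squared projection is therefore at least
$$2-2e^{-K/2}-\frac{16}{9K}>1.2.$$
The other terms of $\eta$ tend weakly to zero. So the real optimum exceeds $1.2$ for large $R$.

*The algorithms.* Take any sequence $R\to\infty$, and one run for each $R$. We show by induction that all $t$ selected points tend to infinity in modulus. Suppose that this holds for the first $k<t$ points. By (15), whenever $\operatorname{dist}(z,T_k)\to\infty$, the criterion of either algorithm at $z$ equals $|\langle\eta,e_z\rangle|^2+o(1)$.

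One of the points $R,2R,\dots,tR$ is at distance at least $R/2$ from $T_k$, and its criterion tends to $\varepsilon^2$. If the next selected point stayed bounded along a subsequence, its criterion would be at most $4e^{-K/4}+o(1)$. This contradicts the selection rule, because $\alpha\varepsilon^2=5e^{-K/4}$. The induction is complete.

By (15), $\mathcal P_{T_t}\eta_0\to0$. Hence
$$\limsup F(T_t)\le\lim\|\eta-\eta_0\|^2=2t\varepsilon^2=\frac{10t}\alpha e^{-K/4}.$$
The runs were arbitrary and the real optimum exceeds $1.2$, so the theorem holds for all sufficiently large $R$. ∎
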